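# ON NEWTON'S METHOD FOR STOCHASTIC DIFFERENTIAL EQUATIONS WITH HÖLDER CONTINUOUS DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Newton's method has order $1+p$ when the derivative is $p$-Hölder continuous. We show that for the equation $dX=b(t,X)\,dt+dW$, $X(0)=x$, with additive Brownian noise in $\mathbb R^d$, it is enough that the bounded drift $b$ itself be $p$-Hölder continuous in space, for any $0<p\le1$. The drift may be nowhere differentiable. Nevertheless, all Newton iterates starting from $x+W$, or from one of its Picard iterates, exist almost surely as solutions of linear Young equations, without smoothing or damping. They converge with R-order at least $1+p$ on a short random interval when started from $x+W$, and on the whole time interval when started after sufficiently many Picard steps. For Lipschitz drift no Picard steps are needed, and the R-order is at least two. For each $p<1$, a Weierstrass drift shows that $1+p$ cannot be improved.

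## INTRODUCTION

The error of Newton's iteration

$$X_{n+1}=X_n-F'(X_n)^{-1}F(X_n)\tag{1}$$

is at most $C\exp(-c(1+p)^n)$ if $F'$ is $p$-Hölder continuous and the first step is small enough. We refer to such a bound as convergence with order $1+p$. The result goes back to Vertgeim [14]. Argyros [2], our starting point, proved a version for surjective derivatives and applied it to a differential equation whose nonlinearity has no second derivative. Here we show that in the presence of noise the nonlinearity does not need a first derivative either.

Let $W$ be a standard Brownian motion in $\mathbb R^d$, let $x\in\mathbb R^d$, and consider

$$F(X)(t):=X(t)-x-W(t)-\int_0^tb(r,X(r))\,dr=0,\qquad 0\le t\le1.\tag{2}$$

Throughout, $b$ is Borel measurable and, for some $0<p\le1$,

$$|b(t,y)|\le c_b,\qquad |b(t,y)-b(t,z)|\le c_b|y-z|^p.\tag{3}$$

Without $W$, uniqueness can fail. Davie [5] proved that for bounded Borel $b$ and almost every Brownian path, (2) has exactly one continuous solution $X$.

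Newton's method for stochastic equations was studied by Kawabata and Yamada [10], who proved convergence for coefficients with bounded continuous derivatives. Amano [1] obtained a second-order estimate in probability using second derivatives. Both allow a state-dependent diffusion coefficient, which we do not. We know of no earlier treatment of (1) under (3) alone.

It is known that noise creates differentiability. Under (3) the solution flow is differentiable [6], averages of $b$ along Brownian paths are smoother than $b$ [3, 5, 8], and the linearization of (2) *at the solution* is a Young equation [4]. A deterministic gain of differentiability is used for Newton's method in [15].

The difficulty is that (1) linearizes at the iterates. The first Newton correction is only known to have Hölder exponents below $(1+p)/2$, so Girsanov's theorem is not available. The usual stochastic sewing estimate for the next linearization requires $(1+p)/2+p/2>1$, that is, $p>1/2$.

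We reach every $p>0$ as follows. The iterates $X_0,\dots,X_n$ solve a finite-dimensional triangular system, which can be solved stably from either end of the time interval. We write the averages of $b$ as differences of forward and backward martingales, and approximate the system once from its initial value and once from its terminal value. The forward–backward decomposition is due to Lyons and Zheng [12] and to Föllmer, Protter and Shiryaev [7]. Shaposhnikov [13] used it to prove Davie's basic estimate.

We fix the exponents

$$q=1+p,\qquad \beta=p/8,\qquad \gamma=\tfrac12+2\beta,\qquad \nu=\tfrac12-\beta .$$

For an interval $I\subset[0,1]$, let $[g]_{\alpha,I}$ be the $\alpha$-Hölder seminorm of $g$ on $I$, and put

$$[g]_I=[g]_{1/2,I},\qquad \|g\|_I=\sup_I|g|+|I|^{1/2}[g]_I .$$

We omit $I$ when $I=[0,1]$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d,p,c_b$. Two known lemmas will be used.

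**Lemma 1** (Young [16]). *Let $A$ be matrix-valued with $[A]_{\gamma,I}\le K$, where $K\ge1$. If $\|g\|_I<\infty$, the Riemann–Stieltjes integral $\int dA\,g$ exists and*

$$\Big[\int dA\,g\Big]_{\gamma,I}\le C[A]_{\gamma,I}\|g\|_I.\tag{4}$$

*For $a\in I$ and $\|f\|_I<\infty$, the equation $g=f+\int_a^\cdot dA\,g$ has exactly one solution of finite norm, and*

$$\|g\|_I\le\exp(CK^{1/\gamma})\|f\|_I.\tag{5}$$

The second assertion follows from (4) by contraction on $O(K^{1/\gamma})$ equal subintervals.

Write $E_s$ for conditional expectation in the Brownian filtration $(\mathcal F_s)$, and $\|\cdot\|_2$ for the mean-square norm.

**Lemma 2** (Lê [11]). *Let $\Xi_{s,t}$ be $\mathcal F_t$-measurable, and suppose that for some $\varepsilon>0$ and all $s\le u\le t$ in $I$,*

$$\|\Xi_{s,t}\|_2\le\Gamma_1(t-s)^{1/2+\varepsilon},\qquad \|E_s(\Xi_{s,t}-\Xi_{s,u}-\Xi_{u,t})\|_2\le\Gamma_2(t-s)^{1+\varepsilon}.$$

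*Then the sums of $\Xi$ over partitions of $I$ converge in $L^2$ as the mesh tends to zero. The limit has norm at most $C_\varepsilon(\Gamma_1|I|^{1/2+\varepsilon}+\Gamma_2|I|^{1+\varepsilon})$.*

**Definition 1.** Let $Y$ be a path with $\|Y-W\|<\infty$. Put

$$A^Y(t)=D_y\int_0^tb(r,Y(r)+y)\,dr\,\Big|_{y=0},\qquad F'(Y)g=g-\int_0^\cdot dA^Y g,\tag{6}$$

provided that the derivative exists for all $t$ and $[A^Y]_\gamma<\infty$. Then $F'(Y)$ is invertible by Lemma 1, and the *Newton step* from $Y$ is $Y-F'(Y)^{-1}F(Y)$. The *Picard step* from $Y$ is $Y-F(Y)$. We denote by $Y_N$ the result of $N$ Picard steps from $Y_0=x+W$.

If $b$ has a bounded continuous spatial derivative, (6) is the Fréchet derivative and the Newton step is the classical one.

## MAIN RESULTS

**Theorem 1.** *Assume (3). The following statements hold almost surely.*

*(a) For every $N\ge0$, all iterates (1) with $X_0=Y_N$ are defined on $[0,1]$.*

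*(b) There is a random $C_0\ge1$ such that, for $X_0=x+W$ and $0<\tau\le\tau_0$, where $\tau_0\in(0,1/C_0)$ is random,*

$$\|X_n-X\|_{[0,\tau]}\le2(C_0\tau)^{\frac34(1+p)^n},\qquad n\ge0 .$$

*(c) There is a random $N_0$ such that, for $X_0=Y_N$ with $N\ge N_0$,*

$$\|X_n-X\|_{[0,1]}\le\exp\big(-N(1+p)^n\big),\qquad n\ge0 .$$

For $p<1$ we do not know whether one can take $N=0$ and still have convergence on all of $[0,1]$. After the proof we give a restart rule that requires no knowledge of $N_0$.

We shall find a set of paths on which $F'$ is Hölder continuous, and show that the iterates stay in it. Fix a decomposition $b=\sum_{j\ge0}b_j$ such that $b_j=\sum_{i=1}^d\partial_iV_{j,i}$ for $j\ge1$ and, for $|\alpha|\le4$,

$$|\partial^\alpha b_j|\le C2^{j(|\alpha|-p)},\qquad|\partial^\alpha V_{j,i}|\le C2^{j(|\alpha|-1-p)}.\tag{7}$$

All derivatives are spatial. The Littlewood–Paley decomposition, with $V_{j,i}=\partial_i\Delta^{-1}b_j$, has these properties. We often suppress the time argument of $b$.

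**Definition 2.** Let $K\ge1$. A continuous path $Y$ is *$K$-regular* if

$$\Big|\int_s^t\partial^\alpha b_j(r,Y(r)+y)\,dr\Big|\le K(j+1)2^{j(|\alpha|-1-p)}(t-s)^{1/2}\tag{8}$$

for all $j\ge0$, $|\alpha|\le2$, $|y|\le1$ and $0\le s<t\le1$. It is *regular* if this holds for some $K$.

**Lemma 3.** *Let $Y,Z$ be $K$-regular. Then $A^Y$ and $A^Z$ exist, and*

$$[A^Y]_\gamma\le CK,\qquad[A^Z-A^Y]_{\gamma,I}\le CK\sup_I|Z-Y|^\beta.\tag{9}$$

*Suppose also that $\|Z-Y\|<\infty$, and put*

$$T(Y,Z)=\int_0^\cdot\big(b(Z)-b(Y)\big)dr-\int_0^\cdot dA^Y(Z-Y).$$

*If $\|Z-Y\|_I\le\varepsilon\le\frac12$, then*

$$[A^Z-A^Y]_I\le CK\varepsilon^p\log^3\frac1\varepsilon,\qquad[T(Y,Z)]_I\le CK\varepsilon^{1+p}\log^3\frac1\varepsilon.\tag{10}$$

*Proof.* By (8) we may differentiate the series in (6) termwise. Thus $A^Y=\sum_jA_j^Y$, where $A^Y_j=\int_0^\cdot Db_j(Y)\,dr$. The increment of $A_j^Y$ on $[s,t]$ is bounded by both

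$$CK(j+1)2^{-jp}(t-s)^{1/2}\quad\text{and}\quad C2^{j(1-p)}(t-s).$$

Their geometric mean, with weight $p/2$ on the second, gives $[A_j^Y]_\gamma\le CK(j+1)2^{-jp/2}$. This proves the first part of (9). We also have $[A_j^Z-A_j^Y]_{\gamma,I}\le C4^j\sup_I|Z-Y|$. Take a geometric mean with weight $\beta$ on this bound. It is summable, because $2\beta<(1-\beta)p/2$, and (9) follows.

For (10), put $g=Z-Y$. Suppose that $H(r,0)=0$ and that, for $|y|\le\varepsilon$ and all $s<t$,

$$\Big|\int_s^tD_yH(r,y)\,dr\Big|\le a(t-s)^{1/2},\qquad|D_yH|\le2^ja.$$

We assert that

$$\Big[\int H(r,g(r))\,dr\Big]_I\le C(j+1)a\varepsilon .$$

Divide $[s,t]\subset I$ into $2^k$ equal parts. Let $J_k$ be the integral over $[s,t]$ with $g$ frozen at the left endpoint of each part. On each part $g$ varies by at most $\varepsilon2^{-k/2}$. Hence $|J_0|$ and every $|J_{k+1}-J_k|$ are at most $a\varepsilon(t-s)^{1/2}$. The true integral differs from $J_{2j}$ by at most $a\varepsilon(t-s)$. This proves the assertion.

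For $2^j\le1/\varepsilon$ apply it to

$$H=Db_j(Y+y)-Db_j(Y),\qquad a=CK(j+1)2^{j(1-p)},$$

and to

$$H=b_j(Y+y)-b_j(Y)-Db_j(Y)y,\qquad a=CK(j+1)2^{j(1-p)}\varepsilon .$$

For $2^j>1/\varepsilon$ apply it to $H=Db_j(Y)y$ with $a=CK(j+1)2^{-jp}$, and estimate $A_j^Y$, $A_j^Z$, $\int b_j(Y)$ and $\int b_j(Z)$ separately by (8). Summation over $j$, which (4) justifies, gives (10). ∎

The next theorem is the central step.

**Theorem 2.** *Assume (3). There are a constant $M=M(d,p,c_b)\ge2$ and a finite random $K_0$ with the following property. Almost surely, every succession of $n$ steps from $x+W$, each a Picard step or a Newton step, is defined and produces a $K_0M^n$-regular path.*

*Proof.* We allow the iterates to have arbitrary initial values. A *chain* of length $n\ge0$ and type $\kappa\in\{0,1\}^n$ is a tuple of paths $Z_k=W+\psi_k$, $0\le k\le n$, such that $\psi_0$ is constant, $\|\psi_k\|<\infty$, the paths $Z_0,\dots,Z_{n-1}$ are regular, and

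$$dZ_k=dW+b(Z_{k-1})\,dt+\kappa_k\,dA^{Z_{k-1}}(Z_k-Z_{k-1}),\qquad1\le k\le n.\tag{11}$$

When all initial values equal $x$, the choice $\kappa_k=0$ gives a Picard step and $\kappa_k=1$ gives a Newton step.

**Claim 1.** *Let $K,R\ge1$ and $\sup|W|\le e^R$. For a sufficiently large constant $C_1$, put*

$$G=\exp\big(C_1(n+1)(R+K^{1/\gamma})\big).$$

*Let $Z$ be a chain with $\max_k|Z_k(0)|\le e^R$ and with $Z_0,\dots,Z_{n-1}$ $K$-regular. Then*

$$\|\psi_k\|+[\psi_k]_\gamma\le G,\qquad k\le n.\tag{12}$$

*Let $\tilde Z$ be a chain of the same type with $\max_k|\tilde Z_k(a)-Z_k(a)|\le\delta\le1$, where $a=0$ or $a=1$. Put $\Delta_k=\|\tilde Z_k-Z_k\|$. If $\tilde Z_{k-1}$ is $K$-regular and $\Delta_{k-1}\le1$, then*

$$\Delta_k\le G\max(\delta,\Delta_{k-1})^\beta.\tag{13}$$

Equation (11) is linear in $\psi_k$. Lemma 1 and (9) give

$$\|\psi_k\|\le e^{CK^{1/\gamma}}(e^R+\|\psi_{k-1}\|),\qquad[\psi_k]_\gamma\le CK(1+\|\psi_k\|+\|\psi_{k-1}\|),$$

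and (12) follows. Write $A=A^{Z_{k-1}}$ and $\tilde A=A^{\tilde Z_{k-1}}$. The difference $g=\tilde Z_k-Z_k$ solves $g=f+\kappa_k\int_a^\cdot d\tilde A\,g$, where

$$f=g(a)+\int_a^\cdot\big(b(\tilde Z_{k-1})-b(Z_{k-1})\big)dr-\kappa_k\int_a^\cdot d\tilde A\,(\tilde Z_{k-1}-Z_{k-1})+\kappa_k\int_a^\cdot d(\tilde A-A)(\psi_k-\psi_{k-1}).$$

By (3), (4), (9) and (12), $\|f\|\le\delta+CKG\Delta_{k-1}^\beta$. Now (5) gives (13) after we enlarge $C_1$. This proves Claim 1.

Let $M_0\ge2$ be a constant to be chosen. No constant $C$ or $c$ in Claims 2 and 3 depends on it. For integers $n\ge0$ and $R\ge1$, put $K=M_0^{n+1}R^{1/2}$ and consider the statement

> $\mathcal S(n,R)$: in every chain of length $n$ with $\max_k\sup|Z_k|\le e^R$, the path $Z_n$ is $K$-regular.

We argue by induction on $n$. Assume that, almost surely, all members of all chains of length less than $n$ are regular. For $n=0$ this is vacuous.

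By Lemma 1, each type and each $z\in(\mathbb R^d)^{n+1}$ then determine a unique chain with $Z(0)=z$, and a unique chain with $Z(1)=z$. Call their last members $Z^{z,+}$ and $Z^{z,-}$. On any time interval, (6) and (11) involve only the chain and the increments of $W$ on that interval, and the solution is constructed by limits of sums and integrals. Consequently, for fixed $z$ and up to null sets:

- $Z^{z,+}(t)$ is measurable with respect to the increments of $W$ before $t$;
- $Z^{z,-}(t)$ is measurable with respect to the increments of $W$ after $t$.

Fix $R$. For $j\ge1$ define deterministic numbers $h,\delta,\lambda$ by

$$h^{-1}=\big\lceil(8^jG^3)^{1/\beta}\big\rceil,\qquad G^2\delta^{\beta^n}=h^2,\qquad\lambda=\frac{K(j+1)}{4d^2}.$$

Choose a $\delta$-net $\mathcal N$ of $\{z:\max_k|z_k|\le e^R\}$ with at most $(Ce^R/\delta)^{d(n+1)}$ points. Let $\Phi$ range over the scalar components of

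$$2^{j(1+p-|\alpha|)}\,\partial^\alpha V_{j,i}(r,\cdot+y),$$

where $|\alpha|\le2$, $1\le i\le d$, and $y$ lies in a $4^{-j}$-net of the unit ball with at most $C4^{jd}$ points. By (7), $|D^m\Phi|\le C2^{jm}$ for $m\le2$.

Put $t_l=lh$ and $\xi_l=W(t_{l+1})-W(t_l)$. Let $\Phi_l$ be the time average of $\Phi$ over $[t_l,t_{l+1}]$. For a path $Y$ and grid points $s<t$, define the following sums over $s\le t_l<t$:

$$S^+(Y)=\sum\Phi_l(Y(t_l))\,\xi_l^i,\qquad S^-(Y)=\sum\Phi_l(Y(t_{l+1}))\,\xi_l^i,$$

$$S^0(Y)=\sum\Big(\big(\nabla\Phi_l(Y(t_l))\cdot\xi_l\big)\xi_l^i-h\,\partial_i\Phi_l(Y(t_l))\Big).$$

**Claim 2.** *If $M_0$ is large enough, then outside an event $\mathcal E_{n,R}$ of probability at most $e^{-n-R}$,*

$$|S^+(Z^{z,+})|,\ |S^-(Z^{z,-})|\le\lambda(t-s)^{1/2},\qquad|S^0(Z^{z,+})|\le\lambda2^{-j}\tag{14}$$

*for all $j\ge1$, all types, all $z\in\mathcal N$, all $\Phi$ and all grid points $s<t$.*

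The first sum is a martingale transform of Gaussian increments with coefficients bounded by $C$. The same is true of the second when it is summed in order of decreasing $l$. Each therefore violates its bound with probability at most $2e^{-c\lambda^2}$.

The terms $\zeta_l$ of the third sum are martingale differences with $|\zeta_l|\le C2^j(|\xi_l|^2+h)$. Hence

$$E_{t_l}e^{\mu\zeta_l}\le\exp(C\mu^24^jh^2)\qquad\text{when }|\mu|2^jh\le c.$$

Take $\mu=\pm c2^{-j}h^{-1/2}$. Since $h^{-1/2}\ge4^j\lambda$, the third bound fails with probability at most $Ce^{-c\lambda^2}$.

For a given $j$, the logarithm of the number of inequalities in (14) is at most

$$C(n+1)\beta^{-n}(j+\log G)\le C^{n+1}(j+1)(R+K^{1/\gamma}).$$

Moreover,

$$R+K^{1/\gamma}\le2K^2M_0^{-(2-1/\gamma)(n+1)},$$

and $2-1/\gamma>0$. For $M_0$ large, independently of $n$ and $R$, this logarithm is therefore at most $c\lambda^2/2$. A union bound gives

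$$P(\mathcal E_{n,R})\le\sum_{j\ge1}Ce^{-cK^2(j+1)^2}\le e^{-n-R}.$$

This proves Claim 2.

**Claim 3.** *Let $M_0$ be large enough. Suppose that $[W]_\nu\le e^R$, that $\mathcal E_{n,R}$ does not occur, and that $\mathcal S(k,R+1)$ holds for every $k<n$. Then $\mathcal S(n,R)$ holds.*

Let $Z$ be a chain as in $\mathcal S(n,R)$, and put $Y=Z_n$. Its earlier members are $K$-regular, since $M_0^n(R+1)^{1/2}\le K$. For $j=0$, (8) follows from (7). Fix $j\ge1$.

Choose $z,z'\in\mathcal N$ within $\delta$ of $Z(0)$ and $Z(1)$, respectively. Let $\tilde Z$ be the chain of the same type that starts at $z$, or the one that ends at $z'$. Then

$$\Delta_k\le G^2\delta^{\beta^k}\le h^2,\qquad k\le n.$$

This is clear for $k=0$. If it holds for all indices below $k$, then $\tilde Z_0,\dots,\tilde Z_{k-1}$ are bounded by $e^{R+1}$. Thus $\tilde Z_{k-1}$ is $K$-regular, and (13) gives the bound for $k$. In particular,

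$$\sup|Y-Z^{z,+}|\le h^2,\qquad\sup|Y-Z^{z',-}|\le h^2.\tag{15}$$

By (12) and Taylor's formula,

$$\big|\Phi_l(Y(t_{l+1}))-\Phi_l(Y(t_l))-\nabla\Phi_l(Y(t_l))\cdot\xi_l\big|\le C4^jG^2(h^\gamma+h^{2\nu}).$$

Multiply by $|\xi_l^i|\le Gh^\nu$ and sum over at most $1/h$ indices, noting that $\gamma+\nu-1=\beta\le3\nu-1$. The sum $\sum h\,\partial_i\Phi_l(Y(t_l))$ differs from $\int_s^t\partial_i\Phi(r,Y(r))\,dr$ by at most $C4^jGh^\nu$. Therefore, for grid points $s<t$,

$$\Big|\int_s^t\partial_i\Phi(r,Y(r))\,dr-\big(S^-(Y)-S^+(Y)-S^0(Y)\big)\Big|\le C4^jG^3h^\beta\le C2^{-j}.$$

Replace $Y$ by $Z^{z,+}$ in $S^+$ and $S^0$, and by $Z^{z',-}$ in $S^-$. By (15), this costs at most $C4^jG^2h\le C2^{-j}$. Now (14) applies.

For arbitrary $s<t$, rounding inward to the grid costs at most $C2^jh\le C2^{-j}$. Replacing an arbitrary shift $|y|\le1$ by a net point costs at most $C(t-s)$. So, for every such shift and for $t-s\ge4^{-j}$,

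$$\Big|\int_s^t\partial_i\Phi(r,Y(r))\,dr\Big|\le(3\lambda+C)(t-s)^{1/2}.$$

For $t-s<4^{-j}$ the same bound follows from $|\partial_i\Phi|\le C2^j$. Sum over $i$ and over the components. Since $d^2(3\lambda+C)\le K(j+1)$ for large $M_0$, we obtain (8). This proves Claim 3.

By Claims 2 and 3 and the Borel–Cantelli lemma, almost surely $\mathcal S(k,R)$ holds for all $k\le n$ and all large $R$. Every chain is bounded, so all members of all chains of length $n$ are regular. This closes the induction and shows that all steps are defined.

Since $\sum_{n,R}e^{-n-R}<\infty$, almost surely there is an integer $R_0\ge1$ such that $|x|+[W]_\nu\le e^{R_0}$ and no $\mathcal E_{n,R}$ with $R\ge R_0$ occurs. By Claim 3, $\mathcal S(n,R)$ holds for all $n$ and all $R\ge R_0$.

It remains to bound the chains whose initial values all equal $x$. Put $R_n=R_0M_1^n$, where $M_1$ is a large integer. We show that $\sup|Z_n|\le e^{R_n}$. This holds for $n=0$. If it holds below $n$, then $Z_0,\dots,Z_{n-1}$ are $M_0^nR_n^{1/2}$-regular. By (12) with $R=R_0$,

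$$\log\sup|Z_n|\le C(n+1)\Big(R_0+(M_0^{2n}R_n)^{1/(2\gamma)}\Big).$$

Because $2\gamma>1$, we can choose $M_1=M_1(d,p,c_b)$ so that the right side is at most $R_n$ for all $n\ge1$. Finally, $\mathcal S(n,R_n)$ gives the theorem with $M=M_0M_1^{1/2}$ and $K_0=M_0R_0^{1/2}$. ∎

The Kantorovich induction, as carried out in [2], tolerates Hölder constants that grow geometrically.

**Lemma 4.** *Let $I=[0,\tau]$, and let $(X_n)$ be Newton iterates with $X_n$ $KM^n$-regular. Let $B\ge1$ bound the operator norm of $F'(X_0)^{-1}$ for $\|\cdot\|_I$, and let $\|X_1-X_0\|_I\le\eta$, where $\eta>0$. There is $c_0=c_0(d,p,c_b)>0$ such that, if*

$$BK\eta^{p/16}\le c_0,\tag{16}$$

*then $X_n$ converges on $I$ to a solution $X^*$ of (2), and*

$$\|X_n-X^*\|_I\le2\eta^{\frac34q^n},\qquad[A^{X_n}-A^{X_0}]_{\gamma,I}\le1.$$

*Proof.* Put

$$L=\log(1/\eta),\qquad \rho=1+p/2,\qquad \Lambda_n=L\big(\tfrac34q^n+\tfrac14\rho^n\big).$$

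We prove that $\|X_{n+1}-X_n\|_I\le e^{-\Lambda_n}$. This holds for $n=0$. Assume it up to $n$. Since $\Lambda_k\ge L(1+kp/2)$, (9) and (16) give

$$[A^{X_{n+1}}-A^{X_0}]_{\gamma,I}\le CK\sum_{k\le n}M^{k+1}e^{-\beta\Lambda_k}\le CK\eta^\beta\le Cc_0/B.$$

For small $c_0$, (4) and Banach's lemma show that $F'(X_{n+1})^{-1}$ has norm at most $2B$. Also $F(X_{n+1})=-T(X_n,X_{n+1})$. Hence (10) gives

$$\|X_{n+2}-X_{n+1}\|_I\le CBKM^{n+1}\Lambda_n^3e^{-q\Lambda_n}.$$

We have $q\Lambda_n-\Lambda_{n+1}=pL\rho^n/8$. On the other hand,

$$\log(CBKM^{n+1}\Lambda_n^3)\le pL/16+3\log L+C(n+1).$$

This is at most $pL\rho^n/8$ for all $n$ when $c_0$ is small, since $L$ is then large. The induction is complete, and summing the steps gives the error bound. Finally, $F(X_n)\to0$ uniformly on $I$, and $F$ is continuous in the uniform norm. ∎

We also need the speed of the Picard iteration. The contraction argument below follows the method of [9, 11].

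**Lemma 5.** *Almost surely, $\sup|Y_{k+1}-Y_k|\le k^{-k/2}$ for all large $k$.*

*Proof.* Put $w_k=Y_{k+1}-Y_k$. For $k\ge1$, the paths $\phi=Y_k-W$ and $\chi=Y_{k-1}-W$ are adapted and $c_b$-Lipschitz. Let

$$\Xi_{s,t}=E_s\int_s^t\big(b(r,W(r)+\phi(s))-b(r,W(r)+\chi(s))\big)dr.$$

The difference $w_k(t)-w_k(s)-\Xi_{s,t}$ is $O(t-s)$, and its $E_s$-expectation is $O((t-s)^{1+p})$. Hence the sums of $\Xi$ converge in $L^2$ to the increments of $w_k$.

The heat semigroup $P_r$ satisfies $|D^mP_rb|\le Cr^{(p-m)/2}$ for $m=1,2$. This gives

$$|\Xi_{s,t}|\le C(t-s)^{q/2}|w_{k-1}(s)|.$$

Conditioning first on $\mathcal F_u$, we also obtain

$$\|E_s(\Xi_{s,t}-\Xi_{s,u}-\Xi_{u,t})\|_2\le C(t-s)^{q/2}\|w_{k-1}(u)-w_{k-1}(s)\|_2+C(t-s)^{1+p/2}\|w_{k-1}(s)\|_2 .$$

For $0<\ell\le1$ put

$$m_k=\sup_{0<t-s\le\ell}e^{-t/\ell}(t-s)^{-q/2}\|w_k(t)-w_k(s)\|_2.$$

Then $m_0\le C$ and $\|w_k(t)\|_2\le Ce^{t/\ell}\ell^{q/2}m_k$. On an interval of length at most $\ell$ ending at $t$, Lemma 2 applies with

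$$\varepsilon=p/2,\qquad\Gamma_1=Ce^{t/\ell}\ell^{q/2}m_{k-1},\qquad\Gamma_2=Ce^{t/\ell}\ell^{p/2}m_{k-1}.$$

It yields $m_k\le C\ell^{q/2}m_{k-1}$. Iterate this and then take $\ell=1/k$. For all $s,t$ we get

$$\|w_k(t)-w_k(s)\|_2\le C^kk^{-qk/2}|t-s|^{q/2}.$$

Since $q>1$, Kolmogorov's continuity estimate gives $E\sup|w_k|\le C^kk^{-qk/2}$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

*Proof of Theorem 1.* Part (a) is contained in Theorem 2. A solution of (2) on $[0,\tau]$ extends to $[0,1]$ by Carathéodory's existence theorem. By Davie's theorem, the limit in Lemma 4 is therefore $X$.

For (b), (5) and (9) allow $B=\exp(CK_0^{1/\gamma})$ for every $\tau$. Also $\|F(Y_0)\|_{[0,\tau]}\le2c_b\tau$. So Lemma 4 applies for small $\tau$, with $\eta=C_0\tau$ and $C_0=1+2Bc_b$.

For (c), Theorem 2, Lemma 5 and (9) give $\sum_k[A^{Y_{k+1}}-A^{Y_k}]_\gamma<\infty$. By (5), one random $B$ bounds all the operators $F'(Y_N)^{-1}$. The residual $F(Y_N)=Y_N-Y_{N+1}$ is $2c_b$-Lipschitz, so Lemma 5 and interpolation give $\|F(Y_N)\|\le CN^{-N/4}$ for large $N$. Thus (16) holds for large $N$ with $K=K_0M^N$ and $\eta=N^{-N/5}$. Finally, $2\eta^{3q^n/4}\le e^{-Nq^n}$ for all $n$ when $N$ is large. ∎

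**Corollary.** *Almost surely, every Newton sequence in Theorem 1(a) with $(\sup|X_{n+1}-X_n|)^{1/n}\to0$ converges to $X$ on $[0,1]$ with order $1+p$.*

*Proof.* By Theorem 2 and (9), the seminorms $[A^{X_n}]_\gamma$ are bounded. Lemma 1 and (11) then show that the inverses $F'(X_n)^{-1}$ are bounded and that $[X_n-W]_\gamma$ grows at most geometrically. Interpolation gives $\|X_{n+1}-X_n\|^{1/n}\to0$. Hence Lemma 4 applies from some index on. ∎

This gives a globally convergent procedure. Begin with $N=0$ and run Newton's method from $Y_N$. Whenever $\sup|X_{n+1}-X_n|>1/n!$, restart from $Y_{N+1}$. By Theorem 1(c), almost surely there are only finitely many restarts. By the Corollary, the last run converges on $[0,1]$ with order $1+p$.

## APPLICATIONS

**Example 1.** *Let $b$ be bounded and Lipschitz in space, so that $p=1$. Almost surely, the Newton iterates from $x+W$ satisfy*

$$\|X_n-X\|_{[0,1]}\le C\exp(-c\,2^n)$$

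*with random constants $c,C>0$.*

Indeed, (6) shows that every $A^{X_n}$ is $c_b$-Lipschitz. The steps $g_n=X_{n+1}-X_n$ vanish at $0$ and solve

$$g_{n+1}=T(X_n,X_{n+1})+\int_0^\cdot dA^{X_{n+1}}g_{n+1}.$$

Thus $|\dot g_{n+1}|\le2c_b|g_n|+c_b|g_{n+1}|$ almost everywhere. Gronwall's inequality gives $\sup|g_n|\le C^{n+1}/n!$, and the Corollary applies.

In particular, suppose that $Db$ is bounded and Hölder continuous with exponent $\alpha<1$. The theory of [2, 14] then gives order $1+\alpha$, while the order is almost surely at least two.

**Example 2.** *Let $d=1$, $x=0$, $0<p<1$, and take the nowhere differentiable drift*

$$b(y)=\sum_{j\ge0}2^{-jp}\cos(2^jy).$$

*Almost surely, for every sufficiently small $\tau>0$ there are $c_\tau,C_\tau>0$ such that the Newton iterates from $W$ satisfy*

$$\exp\big(-C_\tau(1+p)^n\big)\le\sup_{[0,\tau]}|X_n-X|\le\exp\big(-c_\tau(1+p)^n\big),\qquad n\ge0.\tag{17}$$

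The drift satisfies (3), and we take its terms as the $b_j$. The upper bound is Theorem 1(b). We prove the lower bound.

By Girsanov's theorem, $X$ and $W$ have equivalent laws. By $\mathcal S(0,R)$, we may therefore enlarge $K_0$ so that all paths $X-v$ with $|v|\le1$ are $K_0$-regular. Write $\operatorname{osc}_I$ for the oscillation on $I$.

**Claim 4.** *Almost surely, for all sufficiently small $v\ne0$ and all intervals $I\subset[0,1]$ with $|I|\ge|v|^{3/2}$,*

$$\operatorname{osc}_IT(X-v,X)\ge\frac{|v|^q|I|^{1/2}}{\log^2(1/|v|)}.\tag{18}$$

It suffices to prove this for $W$. We have $T(W-v,W)=\sum_j\int_0^\cdot\rho_j(W)\,dr$, where

$$\rho_j(y)=2^{-jp}\operatorname{Re}\big(\omega(2^jv)e^{i2^jy}\big),\qquad\omega(t)=1-e^{-it}(1+it).$$

Here $|\omega(t)|\le C\min(t^2,|t|)$, and $|\omega(t)|\ge\sqrt2-1$ for $|t|\ge1$.

Let $2^{-J}\le|v|<2^{1-J}$. By (8), the indices outside $7J/8\le j\le2J$ contribute to the oscillation at most

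$$CK_0J\big(2^{-(1-p)J/8}+2^{-pJ}\big)|v|^q|I|^{1/2},$$

which is negligible in (18). Put $U=-\sum4^{-j}\rho_j$, summed over the remaining indices. Then $U''=\sum\rho_j$ and

$$|U|\le C|v|^{q+7/8},\qquad|U'|\le C|v|^q.$$

The function $U'$ has a period at most $2\pi2^{-7J/8}$. Its mean square over a period is at least $c|v|^{2q}$, by the term $j=J$.

Divide an interval $I$ with $|I|\ge2^{-3J/2-1}$ into $J^2$ parts of length $\ell$. For large $J$, $\ell$ is much larger than the square of the period. Conditionally on the past, the integral $\int U'(W)\,dW$ over each part therefore has second moment at least $c|v|^{2q}\ell$ and fourth moment at most $C|v|^{4q}\ell^2$. By the Paley–Zygmund inequality, its modulus exceeds $c|v|^q\ell^{1/2}$ with conditional probability at least $c$. Also $\sup|U|=o(|v|^q\ell^{1/2})$. Itô's formula now shows that

$$\operatorname{osc}_I\int_0^\cdot U''(W)\,dr\ge c|v|^q|I|^{1/2}/J$$

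outside an event of probability at most $e^{-cJ^2}$.

Take a union bound over $v$ and endpoints of $I$ in $2^{-10J}\mathbb Z$, and apply the Borel–Cantelli lemma. Since $|\partial_vU''|\le C2^{3J}$, rounding $v$ toward zero has a negligible effect, and $I$ may be rounded inward. This proves Claim 4.

From now on, constants may depend on the Brownian path, but not on $n$ or on the small number $\tau$. Put

$$e_n=X-X_n,\qquad u_n=\sup_{[0,\tau]}|e_n|,\qquad L_n=\log(1/u_n),\qquad T_n=T(X_n,X).$$

Theorem 1(b) gives

$$L_n\ge\tfrac7{10}q^n\log(1/\tau).\tag{19}$$

By (1), $e_{n+1}=T_n+\int_0^\cdot dA^{X_n}e_{n+1}$, and by Lemma 4, $[A^{X_n}]_{\gamma,[0,\tau]}\le C$. For $I\subset[0,\tau]$, (4) and absorption give $\|e_{n+1}\|_I\le2u_{n+1}+2|I|^{1/2}[T_n]_I$. Using (4) again,

$$[e_{n+1}]_I\le C\big([T_n]_I+u_{n+1}\big),\qquad\operatorname{osc}_IT_n\le Cu_{n+1}+C|I|^{\gamma+1/2}[T_n]_I.\tag{20}$$

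Define

$$\theta_n=(K_0M^nL_n^6)^{-1/p},\qquad h_0=\tau/2,\qquad h_{n+1}=\theta_n^8h_n.$$

We prove by induction that $u_n>0$ and

$$\theta_n^2h_n\ge u_n^{3/2},\qquad[e_n]_I\le u_nh_n^{-1/2}\quad\text{for }I\subset[0,\tau],\ |I|\le h_n.\tag{21}$$

For $n=0$ we have $e_0=\int_0^\cdot b(X)\,dr$ and $b(0)=\sup|b|>0$. Thus $b(0)\tau/2\le u_0\le b(0)\tau$, which gives (21) for small $\tau$.

Assume (21) up to $n$. For $|I|\le h_n$ we have $\|e_n\|_I\le2u_n$, so (10) gives

$$[T_n]_I\le C\theta_n^{-1}L_n^{-3}u_n^q.\tag{22}$$

Choose $t_0\in[0,\tau]$ with $|e_n(t_0)|=u_n$, and put $v=e_n(t_0)$. Let $I\subset[0,\tau]$ contain $t_0$ and have length $\theta_n^2h_n$. Then $\|e_n-v\|_I\le2\theta_nu_n$. Apply (10) to the identity

$$T_n-T(X-v,X)=T(X_n,X-v)+(A^{X-v}-A^{X_n})v.$$

Since $\theta_n\ge u_n$, we obtain

$$[T_n-T(X-v,X)]_I\le CK_0M^n\theta_n^pL_n^3u_n^q=CL_n^{-3}u_n^q.$$

Hence (18) gives $\operatorname{osc}_IT_n\ge\frac12L_n^{-2}u_n^q|I|^{1/2}$. By (22) and $|I|^\gamma\le\theta_n$, the last term in (20) is at most $CL_n^{-3}u_n^q|I|^{1/2}$. Therefore

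$$u_{n+1}\ge cL_n^{-2}\theta_nh_n^{1/2}u_n^q\ge\theta_n^2h_n^{1/2}u_n^q>0.\tag{23}$$

For every $I\subset[0,\tau]$ with $|I|\le h_{n+1}$, (20), (22) and (23) now give

$$[e_{n+1}]_I\le C\theta_n^{-3}h_n^{-1/2}u_{n+1}\le u_{n+1}h_{n+1}^{-1/2}.$$

It remains to check the first inequality of (21) at $n+1$. By (21) and (23), $L_{k+1}\le4L_k$ for $k\le n$. Thus $\log(1/\theta_k)\le C(k+\log L_0)$ for $k\le n+1$. For such $k$, with $\tau$ small independently of $k$,

$$\log\frac1{\theta_k^2h_k}\le\log\frac2\tau+C(k+1)(k+\log L_0)\le\frac{21}{20}q^k\log\frac1\tau\le\frac32L_k,\tag{24}$$

where the last step is (19). This closes the induction.

Finally, (23) and the first inequality of (24) give $L_{n+1}\le qL_n+C_\tau(n+1)^2$. Dividing by $q^{n+1}$ and summing shows that $L_n/q^n$ is bounded, which is the lower bound in (17). So the order $1+p$ is attained almost surely by the Newton sequence itself.
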